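\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{{\rm i}}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Exact fidelity and its recovery for eigenstates of the Gaussian unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An eigenstate of a Hamiltonian $H_0$ is exposed to a perturbation of arbitrary strength $\ep$
from the Gaussian unitary ensemble (GUE). For $H_0$ in the GUE, a state at the band centre and
infinite matrix size, we determine the complete law of the fidelity amplitude $f(\tau)$: the
$n$th joint moments of its Laplace transform are explicit $n\times n$ determinants. The case
$n=1$ is the GUE formula of St\"ockmann and Sch\"afer. The case $n=2$ gives the average
fidelity $\av{|f|^2}$ as a single integral of elementary functions. For every $\ep>0$ it
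increases strictly beyond the Heisenberg time, and for large $\ep$ it recovers from $2/\ep$ to
$4/\ep$. The same average is obtained for any $H_0$ whose levels, seen from the initial one,
have local GUE statistics and bounded mean density.
\end{abstract}

\maketitle

A state that is propagated forward with one Hamiltonian and backward with a slightly different
one does not quite return. Peres \cite{per} proposed to measure quantum stability by the
remaining overlap. This overlap is the fidelity amplitude $f$, and $F=|f|^2$ is the fidelity
(see Ref.~\cite{rev} for a review).

In random matrix theory the mean amplitude is well understood. Gorin, Prosen and Seligman
\cite{gps} obtained it to first order in the perturbation strength $\ep$. St\"ockmann and
Sch\"afer \cite{ss} found it for all $\ep$ by supersymmetry, for the unitary and the orthogonal
ensemble, and discovered a peak at the Heisenberg time. Their formulas were later related to
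parametric level correlations and extended to regular spectra \cite{koh}. For deformed Wigner
matrices there are rigorous results at times far below the Heisenberg time \cite{ehk}.

Less is known about the fidelity itself, whose average was left open in Ref.~\cite{ss}. For a
state spread over many levels, linear response gives $\av F\approx|\av f|^2$. For an eigenstate
of the unperturbed system the two quantities differ already at first order \cite{gps}, and we
know of no exact result for general $\ep$. The closest one concerns the doorway model
\cite{door}. There the perturbation only couples one extra state to an unchanged background,
and $\av f$ is a pure exponential. For a diagonal matrix plus a full GUE matrix, the statistics
of single eigenvectors have been calculated \cite{vec}, and the survival probability has been
treated approximately \cite{rp}. Eynard and Prats Ferrer \cite{epf} expressed mixed averages of
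any order in the two-matrix model through determinants as large as the matrices themselves. At
the order corresponding to $\av f$ these were reduced to a fixed size in Ref.~\cite{be}.

Here we solve the eigenstate problem for GUE perturbations. We first obtain all moments for an
arbitrary finite simple spectrum (Theorem 1), and then their limit at the centre of a GUE
spectrum (Theorem 2). The second moment gives the average fidelity (Theorem 3) and its recovery
(Theorem 4). Finally we extend this average to other spectra with GUE statistics (Theorem 5).
Orthogonal and symplectic perturbations, and superpositions of eigenstates, are not treated.

Let $H=H_0+V$ be an $N\times N$ matrix, where $V$ is Hermitian, independent of $H_0$, and has
a density proportional to $\exp(-{\rm Tr}\,V^2/2\ep)$. By unitary invariance and a shift of
the energy we may take $H_0={\rm diag}(a_1,\dots,a_{N-1},0)$, with the last basis vector as
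initial state. The $a_i$ are assumed distinct and nonzero throughout. In terms of the spectral
measure $\mu$ of $H$ in this state,
\begin{equation}
 f(\tau)=\left(e^{\ii H\tau}e^{-\ii H_0\tau}\right)_{NN}=\int e^{\ii x\tau}\mu(dx)\,,\qquad
 G(z)=\left(\frac1{z-H}\right)_{NN}=\int\frac{\mu(dx)}{z-x}\,.
\end{equation}
We write $\av{\cdot}_V$ for the average over $V$ alone and $\av{\cdot}$ for the full average.
By the \emph{GUE case} we mean that $H_0$ is a GUE matrix of variance $4N$, conditioned to have
a level at the band centre. The density of the $a_i$ is then proportional to
\begin{equation}\label{palm}
 \Delta(a)^2\prod_i a_i^2\,w(a_i)\,,\qquad w(\xi)=e^{-\xi^2/8N}\,,
\end{equation}
where $\Delta$ is the Vandermonde determinant. The mean level spacing is $2\pi$, the Heisenberg
time is $\tau=1$, and $\ep$ is the parameter of Ref.~\cite{ss}. The GUE result of that paper is
\begin{equation}\label{SS}
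 \av{f(\tau)}=\frac1\tau\int_0^{\min(\tau,1)}(1+\tau-2y)\,e^{-\ep\tau(1+\tau-2y)/2}\,dy\,.
\end{equation}

We begin with finite $N$. Let $p(x)=(2\pi\ep)^{-1/2}e^{-x^2/2\ep}$. We shall use the known fact
\cite{bh} that, in any dimension $l$, the eigenvalues of ${\rm diag}(x_1,\dots,x_l)+V$ have the
density
\begin{equation}\label{BH}
 \frac{\Delta(\lambda)}{l!\,\Delta(x)}\,\det\left[p(\lambda_j-x_i)\right]\,.
\end{equation}
On functions of one variable $\xi$ we define
\begin{equation}
 T\phi(\xi)=\int p(\lambda-\xi)\phi(\lambda)\,d\lambda\,,\qquad
 L=\xi+\ep\,\partial_\xi\,,\qquad D\phi(\xi)=\frac{\phi(\xi)-\phi(0)}{\xi}\,.
\end{equation}
Then $Lp(\lambda-\xi)=\lambda\,p(\lambda-\xi)$, and hence $LT=T\xi$. On polynomials $T$ is
triangular with unit diagonal, and $T^{-1}\phi(z)=\int\phi(z+\ii y)p(y)\,dy$. Fix $n<N$ distinct
nonreal numbers $z_1,\dots,z_n$ and put
\begin{equation}
 q(\xi)=\prod_{j=1}^n(\xi-z_j)\,,\qquad \phi_m=T\frac1{z_m-\xi}\,,\qquad c_m=q(L)D\phi_m\,.
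\end{equation}

Let $H'$ be $H$ without its last row and column. Cramer's rule gives
$\prod_jG(z_j)=(-1)^n\det q(H')/\det q(H)$. The average of $1/\det q(H)$ over the last row and
column is a bounded function of the eigenvalues of $H'$ alone, and it does not otherwise involve
$a$. Apply Eq.~(\ref{BH}) to $H'$. Multiplying the determinant there by $\det q(H')$ is the same
as applying $q(L)$ in each variable $a_i$. Thus
\begin{equation}\label{step1}
 \Delta(a)\Big\langle\prod_jG(z_j)\Big\rangle_V=(-1)^n\prod_{i=1}^{N-1}q(L_i)\,
 \big[\Delta(a)W(a)\big]\,,\qquad W(a)=\av{\frac1{\det q(H)}}_V\,.
\end{equation}

Let $\doteq$ denote equality up to a factor depending only on $N$ and the $z_j$. We calculate
$W$ from Eq.~(\ref{BH}) for $H$ and Andr\'eief's identity. As is usual for ratios of
characteristic polynomials \cite{rat}, we then pass to partial fractions:
\begin{equation}
 \Delta(a,0)\,W(a)=\det\big[T(\xi^k/q)\big]_{0\le k<N}
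 \doteq\det\big[\phi_1,\dots,\phi_n,1,\xi,\dots,\xi^{N-n-1}\big]\,.
\end{equation}
The columns are the listed functions, evaluated at $a_1,\dots,a_{N-1},0$. Subtract the last row
from the others, expand along the constant column, and divide row $i$ by $a_i$. This applies
$D$ to each remaining column and replaces $\Delta(a,0)$ by $\pm\Delta(a)$. With
Eq.~(\ref{step1}) we get
\begin{equation}\label{step2}
 \Big\langle\prod_jG(z_j)\Big\rangle_V\doteq\frac1{\Delta(a)}
 \det\big[c_1,\dots,c_n,\,q(L)1,\dots,q(L)\xi^{N-n-2}\big]\,,
\end{equation}
now evaluated at $a_1,\dots,a_{N-1}$.

Let $\Pi$ be Lagrange interpolation at the $a_i$, a projection onto the space ${\cal P}$ of
polynomials of degree at most $N-2$. The right side of Eq.~(\ref{step2}) is the determinant of
the coefficient vectors of the projected columns. By Andr\'eief's identity, its average over
the density (\ref{palm}) is the same determinant, with $\Pi$ the orthogonal projection onto
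${\cal P}$ in $L^2(\xi^2w)$. In both cases $\Pi$ fixes the columns $q(L)\xi^k$. We apply
$T^{-1}$ to all columns, which preserves the determinant and turns $q(L)\xi^k$ into
$q\,T^{-1}\xi^k$. These monic polynomials span the multiples of $q$ in ${\cal P}$. The first
$n$ columns therefore enter only through their remainders modulo $q$, that is, through their
values at the $z_j$. Hence the average is $\doteq\det[(T^{-1}\Pi c_m)(z_j)]$.

To find the missing factor, let $\ep\to0$ at fixed $a$. Then $G(z_j)\to1/z_j$, and $c_m$ tends
to the polynomial $-q(\xi)/[z_m(\xi-z_m)]$, whose value at $z_j$ is $-\delta_{jm}q'(z_j)/z_j$.
This proves the following.

\medskip\noindent\textbf{Theorem 1.} \emph{For every simple spectrum, $\ep>0$, $n<N$ and
distinct nonreal $z_j$,}
\begin{equation}\label{T1}
 \Big\langle\prod_{j=1}^nG(z_j)\Big\rangle_V
 =\det\left[-\frac{(T^{-1}\Pi c_m)(z_j)}{q'(z_j)}\right]_{j,m=1}^n\,,
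\end{equation}
\emph{where $\Pi$ is interpolation at the $a_i$. In the GUE case the full average is given by
the same formula, with $\Pi$ the orthogonal projection onto ${\cal P}$ in $L^2(\xi^2w)$.}
\medskip

Next we let $N\to\infty$ in the GUE case. Fix a column $m$ and write $c=c_m$. Put $\sigma=1$ if
${\rm Im}\,z_m<0$ and $\sigma=-1$ otherwise. With $\chi(k)=e^{-\ii kz_m-\ep k^2/2}$ we have
$\phi_m(\xi)=\ii\sigma\int_0^\infty\chi(\sigma s)e^{\ii\sigma s\xi}ds$. We use the Fourier
convention $c(\xi)=\int\hat c(k)e^{\ii k\xi}dk/2\pi$, in which $L$ acts as
$\ii\partial_k+\ii\ep k$. This operator multiplies $\chi(k+\sigma s)$ by $z_m-\ii\sigma\ep s$.
For any polynomial $Q$, the transform of $Q(L)D\phi_m$ is therefore
\begin{equation}\label{FT}
 -2\pi\,\theta(\sigma k)\int_0^\infty Q(z_m-\ii\sigma\ep s)\,\chi(k+\sigma s)\,ds
\end{equation}
plus a distribution supported at $k=0$, where $\theta$ is the step function. In particular
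$d=\xi c$ is the sum of a polynomial and a function $d_0\in L^2(\mathbb R)$. Neither depends
on $N$.

Let $h_k$ be the orthonormal polynomials for $w$, and let $K_N$ be the projection in $L^2(w)$
with kernel $K_N(\zeta,\eta)=\sum_{k<N}h_k(\zeta)h_k(\eta)$. The space $\xi{\cal P}$ is the
orthogonal complement of $K_N(\cdot,0)$ in the range of $K_N$, so that
\begin{equation}\label{proj}
 \zeta\,\Pi c(\zeta)=K_Nd(\zeta)-K_Nd(0)\,\frac{K_N(\zeta,0)}{K_N(0,0)}\,.
\end{equation}
The power series of the Hermite polynomials and Stirling's formula give
$|h_k(\zeta)|^2\le Ce^{|\zeta|}/\sqrt{N(k+1)}$ for $k<N$, and so
$K_N(\zeta,\bar\zeta)\le Ce^{|\zeta|}$. For real arguments $K_N$ tends to the sine kernel
$K(\zeta,\eta)=\sin[(\zeta-\eta)/2]/[\pi(\zeta-\eta)]$ \cite{meh}. By Vitali's theorem this
extends to complex arguments. Thus $K_N(\zeta,\cdot)\sqrt w$ converges pointwise, and its
squared norm $K_N(\zeta,\bar\zeta)$ converges to that of the limit. It follows that it
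converges in $L^2(\mathbb R)$. Hence $K_Nd_0(\zeta)\to Kd_0(\zeta)$ with a uniform exponential
bound, while the polynomial part of $d$ is reproduced by $K_N$. So $\Pi c$ converges locally
uniformly with such a bound, and the limit may be taken under the integral defining $T^{-1}$.

The operator $K$ restricts Fourier transforms to $I=[-\frac12,\frac12]$, and
$\hat d=\ii\hat c\,'$. The limit of Eq.~(\ref{proj}) thus has the transform
$\ii[\hat c\,'-\hat c(\frac12)+\hat c(-\frac12)]$ on $I$. Since $\hat c(-\sigma/2)=0$, the limit
of $\Pi c$ has the transform
\begin{equation}\label{lin}
 \hat c(k)-\left(\tfrac12+\sigma k\right)\hat c(\sigma/2)\qquad(k\in I)
\end{equation}
and zero outside $I$; note that this expression vanishes at both end points. To evaluate
$T^{-1}$ at $z_j$ we integrate it against $e^{\ep k^2/2+\ii kz_j}/2\pi$. The first term gives
a total derivative, because
\[
 e^{\ep k^2/2+\ii kz_j}\,(\ii\partial_k+\ii\ep k-z_j)
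 =\ii\partial_k\circ e^{\ep k^2/2+\ii kz_j}\,.
\]
Only the end point $k=\sigma/2$ contributes, and there we use Eq.~(\ref{FT}) with
$Q=q/(\xi-z_j)$. In the second term we use $Q=q$ and substitute $k=\sigma(\frac12-y)$. The
entries of the determinant (\ref{T1}) then converge to
\begin{equation}\label{M}
 M_{jm}=\frac{e^{\ii\sigma_m(z_j-z_m)/2}}{q'(z_j)}\int_0^\infty
 e^{-\ii\sigma_msz_m-\ep s(1+s)/2}\,q(\zeta_m)
 \left[\frac{\ii\sigma_m}{\zeta_m-z_j}-A(\sigma_mz_j)\right]ds\,,
\end{equation}
where $\sigma_m=-{\rm sgn\,Im}\,z_m$ and
\begin{equation}
 \zeta_m=z_m-\ii\sigma_m\ep s\,,\qquad A(z)=\int_0^1(1-y)\,e^{-\ii yz-\ep y(1-y)/2}\,dy\,.
\end{equation}

To return to the time domain we introduce, for $j=1,2$, the elementary functions
\begin{align}
 g_j(\tau)&=(\ep\tau)^{j-1}e^{-\ep\tau(1+\tau)/2}
 +\ep^j\int_0^{\min(\tau,1)}(\tau-y)^j(1-y)\,e^{-\ep\tau(1+\tau-2y)/2}\,dy\,,\nonumber\\
 u_j(\tau)&=\ep^j\int_0^{\min(\tau,1)}(\tau-y)^j\,y\,e^{-\ep\tau(1+\tau-2y)/2}\,dy\,,
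 \label{guv}\\
 v_j(\tau)&=\theta(\tau-1)\,\ep^j(\tau-1)^j\,e^{-\ep\tau(\tau-1)/2}\,.\nonumber
\end{align}
Write $\tilde g(z)=\int_0^\infty g(\tau)e^{-\ii\tau z}d\tau$ and
$S_j(z)=\int_0^\infty(\ep s)^je^{-\ii sz-\ep s(1+s)/2}ds$. The substitutions $\tau=s+y$ and
$\tau=s+1$ give
\begin{equation}\label{LT}
 \tilde g_j(z)=S_{j-1}(z)+S_j(z)A(z)\,,\qquad \tilde u_j(z)=e^{-\ii z}S_j(z)A(-z)\,,\qquad
 \tilde v_j(z)=e^{-\ii z}S_j(z)\,.
\end{equation}
For $n=1$ and ${\rm Im}\,z<0$ we have $G=\ii\tilde f$, and Eq.~(\ref{M}) reads
$M_{11}=\ii\tilde g_1$. One integration by parts in $y$ shows that $g_1$ is the function
(\ref{SS}).

The measures of mass at most one form a compact space under vague convergence. By the
Stone-Weierstrass theorem, polynomials in the $G(z)$ are dense among the continuous functions
on this space. Their averages converge, for coinciding arguments by equicontinuity. So $\mu$
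converges in law. The mean mass of the limit is $g_1(0)=1$. The limit is therefore almost
surely a probability measure, and convergence holds in the weak topology as well. We conclude:

\medskip\noindent\textbf{Theorem 2.} \emph{In the GUE case, for fixed $\ep>0$ and
$N\to\infty$, the measure $\mu$ converges in law. So does the function $f$, locally uniformly
in $\tau$. The limit law is uniquely determined by}
\begin{equation}\label{T2}
 \av{G(z_1)\cdots G(z_n)}=\det\,[M_{jm}]_{j,m=1}^n\,,
\end{equation}
\emph{which holds for all $n$ and all distinct nonreal $z_j$.}
\medskip

The fidelity is contained in the case $n=2$ with ${\rm Im}\,z_1<0<{\rm Im}\,z_2$. Here
$\av{G(z_1)G(z_2)}$ is the Laplace transform of $\av{f(\tau_1)f(\tau_2)^*}$ with the kernel
$e^{-\ii\tau_1z_1+\ii\tau_2z_2}$. Put $r=\ii(z_1-z_2)$. In both columns
$q(\zeta_m)=-\ep s(r+\ep s)$, and Eq.~(\ref{M}) becomes
\begin{align*}
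 rM_{11}&=\ii\,(r\tilde g_1+\tilde g_2)(z_1)\,,&
 rM_{12}&=\ii e^{-r/2}\left[S_1(-z_2)+(rS_1+S_2)(-z_2)\,A(-z_1)\right],\\
 rM_{22}&=-\ii\,(r\tilde g_1+\tilde g_2)(-z_2)\,,&
 rM_{21}&=-\ii e^{-r/2}\left[S_1(z_1)+(rS_1+S_2)(z_1)\,A(z_2)\right].
\end{align*}
Abbreviate $\tilde g(z_1)\tilde u(-z_2)$ by $g\otimes u$. With Eq.~(\ref{LT}) we find
\begin{align}
 r^2\det M={}&(rg_1+g_2)\otimes(rg_1+g_2)-(ru_1+u_2)\otimes(ru_1+u_2)\nonumber\\
 &-v_1\otimes v_1-u_1\otimes(rv_1+v_2)-(rv_1+v_2)\otimes u_1\,.
\end{align}
Dividing the transform of a function $\Phi(\tau_1,\tau_2)$ by $r^l$, $l=1,2$, gives the
transform of $\int_0^{\min(\tau_1,\tau_2)}s^{l-1}\Phi(\tau_1-s,\tau_2-s)\,ds$. All functions
involved are continuous and polynomially bounded, so the inversion is unique. Setting
$\tau_1=\tau_2$ gives the average fidelity.

\medskip\noindent\textbf{Theorem 3.} \emph{In the GUE case and the limit $N\to\infty$, for all
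$\ep>0$ and $\tau\ge0$,}
\begin{equation}\label{F}
 \av{F(\tau)}=g_1(\tau)^2-u_1(\tau)^2+\int_0^\tau\left[X(s)+(\tau-s)Y(s)\right]ds\,,
\end{equation}
\emph{where, with the functions (\ref{guv}),}
\begin{equation}
 X=2g_1g_2-2u_1(u_2+v_1)\,,\qquad Y=g_2^2-u_2^2-v_1^2-2u_1v_2\,.
\end{equation}

The first term is $|\av f|^2$, and the rest is the variance of $f$. At fixed $\tau$ the
variance is $\ep\tau^2+O(\ep^2)$, which is the linear response result of Ref.~\cite{gps}.

We now examine the recovery, first for $\tau>1$. Put $\delta=\tau-1$, $\gamma=1/(\ep\tau^2)$,
$Z=e^{-\ep\tau(\tau-1)/2}$ and $E=e^{-\ep\tau(\tau+1)/2}$. Then $v_j=(\ep\delta)^jZ$, and the
integrals (\ref{guv}) are
\begin{align*}
 g_1&=\left[\delta\gamma+2\tau\gamma^2\right]Z-\left[(1+\tau)\gamma+2\tau\gamma^2\right]E\,,\\
 g_2&=\left[\frac{\delta^2}{\tau^2}+\frac{4\delta\gamma}\tau+6\gamma^2\right]Z
 -\left[1+\frac2\tau+\Big(4+\frac2\tau\Big)\gamma+6\gamma^2\right]E\,,\\
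 u_1&=\left[\frac\delta\tau+(1-\delta)\gamma-2\tau\gamma^2\right]Z
 +\left[\tau\gamma+2\tau\gamma^2\right]E\,,\\
 u_2&=\left[\frac{\ep\delta^2}\tau+\frac{\delta(2-\delta)}{\tau^2}
 +\frac{(2-4\delta)\gamma}\tau-6\gamma^2\right]Z+\left[1+4\gamma+6\gamma^2\right]E\,.
\end{align*}
We insert these in $\av F''=(g_1^2-u_1^2)''+X'+Y$ and collect the coefficients of $Z^2$, $E^2$
and $ZE$. With $\alpha=\ep\tau$ the result is
\begin{equation}
 \av F''=e^{-\ep\tau^2}\left[P_1(\alpha)e^\alpha-P_1(-\alpha)e^{-\alpha}+P_0(\alpha)\right],
\end{equation}
where
\begin{align*}
 P_1(\alpha)&=\ep^2\,\frac{4-2\alpha}{\alpha^3}+\ep^3\,\frac{16-10\alpha+2\alpha^2}{\alpha^5}
 +\ep^4\,\frac{24-24\alpha+8\alpha^2-\alpha^3}{\alpha^7}\,,\\
 P_0(\alpha)&=-\frac{8\ep^2}{\alpha^3}-\frac{32\ep^3}{\alpha^5}
 +\ep^4\,\frac{8\alpha^2-48}{\alpha^7}\,.
\end{align*}
On expanding $e^{\pm\alpha}$ all negative powers of $\alpha$ cancel, leaving
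\begin{equation}\label{conc}
 \av F''=-4\ep^2e^{-\ep\tau^2}\sum_{m=4,6,8,\dots}\frac{(m-2)\,\alpha^{m-3}}{m!}
 \left[1-\frac m{(m+1)(m+2)}\left(\ep-\frac{\ep^2}{2(m+4)}\right)\right].
\end{equation}
The last parenthesis is at most $(m+4)/2$, and $m(m+4)<2(m+1)(m+2)$. Every term of the sum is
therefore positive. So $\av F$ is strictly concave for $\tau>1$. Since it stays between $0$ and
$1$, it must increase strictly, and its derivative tends to zero.

Now let $\ep$ be large. For $s\le\frac12$ put $x=\ep s$. All exponentials in Eq.~(\ref{guv}),
taken at time $s$, are then at most $e^{-x/4}$. Up to errors $O(\ep^{-1}e^{-x/5})$ we get
$g_1=e^{-x/2}$, $g_2=xe^{-x/2}$ and $u_j=v_j=0$. For $s\ge\frac12$ put $x=\ep|s-1|$ and
substitute $y=\min(s,1)-\eta$. The exponential in the integrals is now at most
$e^{-x/4-\ep\eta/2}$, and $\ep(s-y)\le x+\ep\eta$. Up to errors of the same form, $g_j=u_j=0$
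and $v_j=\theta(s-1)x^je^{-x/2}$. Fix $\tau_0>0$. For $\tau_0\le\tau\le2$ only three terms of
Eq.~(\ref{F}) exceed $O(\ep^{-2})$. They are $2g_1g_2$, $g_2^2$ and $-v_1^2$, and they
contribute $2/\ep$, $2\tau/\ep$ and $-2\max(\tau-1,0)/\ep$, respectively. For $\tau\ge2$ we use
$\av F'=(g_1^2-u_1^2)'+X-\int_\tau^\infty Y\,ds$, which shows that the further change is
exponentially small in $\ep$. Together these facts give:

\medskip\noindent\textbf{Theorem 4.} \emph{For every $\ep>0$ the function (\ref{F}) is strictly
increasing and strictly concave for $\tau\ge1$. As $\ep\to\infty$, uniformly for
$\tau\ge\tau_0>0$,}
\begin{equation}\label{ramp}
 \av{F(\tau)}=\frac2\ep\left[1+\min(\tau,1)\right]+O(\ep^{-2})\,.
\end{equation}

This recovery differs from the one seen in the mean amplitude. By Eq.~(\ref{SS}) the
Debye-Waller peak of Ref.~\cite{ss} contributes only $|\av{f(1)}|^2\simeq4/\ep^4$, and it is
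transient. The fidelity of an eigenstate regains an amount $2/\ep$ and keeps it, so the effect
comes from the fluctuations of $f$. The function $\min(\tau,1)$ is the GUE form factor, and
Eq.~(\ref{ramp}) has the shape of the familiar correlation hole \cite{hole}. The saturation
value $4/\ep$ agrees with the strong coupling limit of the doorway model with a GUE background
\cite{door}.

It remains to see how far Eq.~(\ref{F}) depends on the Gaussian form of $H_0$. Consider the
finite measure $\nu_N=\sum_ia_i^{-2}\delta_{a_i}$. In the GUE case the $a_i$ form a
determinantal process which converges locally, and its limit has no point at the origin. Its
mean density is bounded uniformly in $N$ \cite{meh}, so the mean mass of $\nu_N$ outside
$[-\Lambda,\Lambda]$ is $O(1/\Lambda)$. Hence $\nu_N$ converges in law, in the weak topology,
to a random measure $\nu$. Take any ensemble of $H_0$ with this same limit. By Skorokhod's
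representation we may assume $\nu_N\to\nu$ almost surely, and we fix one realization.

We first arrange that $b=\sum_i1/a_i$ vanishes. If $b\ne0$, append $J$ distinct levels whose
reciprocals are $-(b/J)(1+o(1))$ and add up to $-b$, and let $J\to\infty$ at fixed $N$. The new
diagonal block of $V$ has norm $O(\sqrt J)$ in probability, and the new off-diagonal block $B$
satisfies $BB^\dagger/J\to\ep$. By the Schur complement formula, the original block of the
resolvent tends to $(z-H-\ep b)^{-1}$. In this limit $\mu$ is merely translated by $\ep b$, and
$F$ is unchanged. The mass added to $\nu_N$ is $O(b^2/J)$. Choosing $J$ large enough for each
$N$, we may thus assume $b=0$, with errors that vanish as $N\to\infty$.

The polynomial $\omega(\zeta)=\prod_i(1-\zeta/a_i)$ now equals
$\prod_i(1-\zeta/a_i)e^{\zeta/a_i}$, and it converges locally uniformly to a function determined
by $\nu$. Let $\Gamma$ consist of the two curves $|{\rm Im}\,\eta|=1+|{\rm Re}\,\eta|/2$. On
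them $|1-\eta/a_i|\ge1/\sqrt5$. We have $\log|(1-x)e^x|\le|x|^2/2$ for all complex $x$, and
$\log|(1-x)e^x|\ge-C|x|^2$ if $|1-x|\ge1/\sqrt5$. We use these bounds for $|a_i|>\Lambda$ and
estimate the boundedly many other factors directly. For every $\kappa>0$ this gives, uniformly
in $N$,
\begin{equation}\label{om}
 |\omega(\zeta)|\le C_\kappa e^{\kappa|\zeta|^2}\quad(\zeta\in\mathbb C)\,,\qquad
 |\omega(\eta)|^{-1}\le C_\kappa e^{\kappa|\eta|^2}\quad(\eta\in\Gamma)\,.
\end{equation}

Take the jumps of Eq.~(\ref{T1}) across the real axis. At distinct real points
$\av{\mu(dx_1)\cdots\mu(dx_n)}_V$ then has a density $\rho_n$, given by the same determinant with
$z_j=x_j$ and $\phi_m(\xi)=p(x_m-\xi)$. Hermite's interpolation formula reads
\begin{equation}
 \Pi c(\zeta)=\frac1{2\pi\ii}\oint\frac{c(\eta)}{\omega(\eta)}\,
 \frac{\omega(\eta)-\omega(\zeta)}{\eta-\zeta}\,d\eta\,,
\end{equation}
with a contour around $0$ and the $a_i$. Split $c_m=q(L)(\phi_m/\xi)-\phi_m(0)\,q(L)\xi^{-1}$.
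The second term is rational. Expanding the contour shows that it contributes its polynomial
part, whatever the spectrum. The first term has Gaussian decay between and on the curves
$\Gamma$, so its contour can be moved there. By Eq.~(\ref{om}), dominated convergence applies
to this integral and to $T^{-1}$. Hence $\rho_1$ and $\rho_2$ converge to limits determined by
$\nu$, locally uniformly away from $x_1=x_2$.

No mass is lost in this limit. This statement concerns only the law of $\nu$, so it is enough
to check it in the GUE case. There $\sum_{|a_i|>1}1/a_i$ has mean zero by symmetry. Its
variance is at most $\langle\sum_{|a_i|>1}a_i^{-2}\rangle\le C$, because the process is
determinantal with a Hermitian kernel. The other terms of $b$ are bounded by the mass of
$\nu_N$. Thus the translations $\ep b$ are tight, and so are the measures $\av\mu$, by Theorem 2.
It follows that the limit of $\rho_1$ integrates to one almost surely. Consequently
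\begin{equation}
 \av{F(\tau)}_V=1-\iint\left[1-\cos\tau(x_1-x_2)\right]\rho_2(x_1,x_2)\,dx_1\,dx_2
\end{equation}
converges to a function of $\nu$ alone. Indeed, large $|x_j|$ are controlled by $\rho_1$, and
the strip $|x_1-x_2|<\kappa$ contributes at most $\tau^2\kappa^2/2$. By bounded convergence the
full average has the same limit as in the GUE case. We have proved:

\medskip\noindent\textbf{Theorem 5.} \emph{Let $H_0$ have a simple spectrum and be independent
of the GUE perturbation $V$. Suppose that its levels $a_i$, measured from the level of the
initial eigenstate, are such that $\sum_ia_i^{-2}\delta_{a_i}$ converges in law to $\nu$. Then,
for fixed $\ep>0$ and $\tau\ge0$, the average fidelity converges to (\ref{F}).}
\medskip

The hypothesis holds whenever the $a_i$ have the same local limit as in the GUE case and a mean
density bounded uniformly in $N$. An example is a GUE eigenstate at any energy in the bulk, in
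units where the local spacing is $2\pi$. Within this class the whole course of the average
fidelity, from the initial decay through the recovery to the saturation, is fixed by the single
parameter $\ep$.

\end{document}
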